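# Quickest Detection with $n$ Bits or $n$ Linear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Known drifts appear in $d$ independent Brownian motions at a common, exponentially distributed time. An agent with $n$ observation rights chooses adaptively both when and what to observe. An observation is either one bit, computed in any way by one of $d\ge2$ sensors from its own record and the earlier answers, or the exact value of any continuous linear functional of the past signal ($d\ge1$). For fixed model parameters, and unless an immediate alarm is optimal, we prove that the minimal Bayes risk exceeds Shiryaev's by $(C+o(1))n^{-3}$, and we identify the constant $C>0$. We treat rights that are granted in a lump sum, arrive at Poisson rate $n$, or are limited only in mean. The lower bound covers all interactive strategies, and we describe an algorithm that attains it asymptotically.

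## 1. INTRODUCTION

The Bayesian theory of quickest detection goes back to Shiryaev (1963). In its continuous time form, a Brownian motion acquires a drift at an unobserved time $\Theta$, and one seeks an alarm time $\tau$ minimizing
$$R(\tau)\triangleq P(\tau<\Theta)+cE[(\tau-\Theta)^+].\tag{1.1}$$
For an exponential prior, the optimal rule waits until the posterior odds of a disorder reach a threshold. We write $R^{\mathfrak c}$ for its risk. The odds depend on the whole path, so this rule consumes an unlimited amount of data.

Several authors have asked what can be done with less. Dayanik (2010) solves the problem for a fixed sequence of observation times. Bayraktar and Kravitz (2015), the starting point of this paper, let the agent choose the times, with observation rights that come in a lump sum or from a Poisson process. For a lump sum of $n$ rights they prove that the optimal risk tends to $R^{\mathfrak c}$. They leave the rate open, suggesting $O(n^{-1/2})$ for equally spaced observations. Bayraktar et al. (2020) charge a fee per observation instead. Other restrictions on sampling appear in Banerjee and Veeravalli (2012), Geng et al. (2014), and Dalang and Shiryaev (2015). Dupuis and Wang (2005) compute the loss from stopping a fully observed diffusion on a grid.

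For a network of remote sensors, the scarce resource is often communication. Veeravalli (2001) and Mei (2005) study detection from quantized messages. Fellouris and Moustakides (2013) show, for Lorden's criterion, that one-bit messages from Brownian sensors keep the extra delay bounded as false alarms become rare. They also point out how intractable it is to optimize the messages and the alarm jointly. These results do not tell us how many bits are needed to come within $\epsilon$ of $R^{\mathfrak c}$.

We answer this question asymptotically. We keep the observation rights of Bayraktar and Kravitz, but let the agent decide what each right buys. Suppose that there are at least two sensors, that each right buys one bit, and that an immediate alarm is not optimal. We show that the best risk attainable with $n$ rights is
$$R^{\mathfrak c}+\frac{\Lambda E[L^4]+o(1)}{n^3}.$$
Here $\Lambda$ is an explicit constant, and $L$ is proportional to the integral of the square root of the posterior density of $\Theta$ up to Shiryaev's alarm time. The same law holds, with another $\Lambda$, if each right buys an exact linear functional of the past. For two sensors of equal strength, such a real number turns out to be worth about $3.64$ bits. Poisson arrivals and constraints in mean change only the factor $E[L^4]$. Throughout, the model parameters are fixed as $n\to\infty$, and memory and computation are free.

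The exponent has a simple source. The log-likelihood ratio is a sum of local terms, but the odds average its exponential over the possible disorder times. The odds therefore contain a quadratic form in the fine oscillations of the paths, with eigenvalues of order $j^{-2}$. With $n$ observations one can resolve about $n$ modes, which leaves a variance of order $\sum_{j>n}j^{-4}$.

We borrow several ideas. Writing the risk as an expected loss at the alarm follows Beibel (1996). Lower bounds for stochastic differential equations by conditional variances go back to Clark and Cameron (1980), and Dickinson (2007) treats linear functionals for the Lévy area. Increments and time integrals are known to give strong order $3/2$, and our decomposition of the path is that of Foster et al. (2020). Müller-Gronbach (2004) allocates samples according to a coarse approximation of the path, with different constants for fixed and mean budgets. The fact that inner products remain spread out on large product sets underlies the Gap-Hamming bounds of Chakrabarti and Regev (2012) and Vidick (2012). Ordentlich and Polyanskiy (2024) solve the noninteractive quantization problem for Gaussian inner products. Finally, we approach the threshold in the manner of Muller's (1956) walk on spheres.

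Section 2 sets up the problems. Section 3 states the main theorem and the lower bound, and Section 4 gives the algorithm. The longer proofs are deferred to Sections 5, 6 and 7. Section 8 is an appendix on Gaussian quadratic forms.

## 2. THE $n$-OBSERVATION PROBLEMS: SETUP, REPRESENTATION OF THE RISK

### 2.1. Observations and Budgets

Fix $\lambda,c>0$, $p\in[0,1)$, and a vector $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_d)$ with nonzero entries and Euclidean norm $\alpha$. Let $W$ be a $d$-dimensional Brownian motion. Let $\Theta$ be independent of $W$, with $P(\Theta=0)=p$ and $P(\Theta>t)=(1-p)e^{-\lambda t}$. Sensor $i$ records
$$X^i_t=W^i_t+\alpha_i(t-\Theta)^+.$$
An independent random element $\zeta$ carries any randomization, as well as the arrival times of rights. The filtration $(\mathcal F_t)$ is generated by $X$ and $\zeta$, with $\zeta$ known at time zero.

**Definition 2.1.** A *binary observation* at time $t$ is $1_A(X^i|_{[0,t]})$, for a sensor $i$ and a Borel set $A\subset C[0,t]$. A *linear observation* at time $t$ is $\sum_i\int_{[0,t]}X^i_s\,m_i(ds)$, for finite signed measures $m_i$.

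**Definition 2.2.** A binary (linear) *strategy* is a measurable rule which, given $\zeta$ and the answers so far, names either the next binary (linear) observation and its time, or the alarm time $\tau$. The times named must be nondecreasing, and $\tau=\infty$ if no alarm is named. We write $N$ for the number of observations made and $M$ for the list of answers.

A question may thus depend on the answers of every sensor, and several questions may be asked at the same instant. For either kind of observation, we minimize (1.1) under three budgets:

* $R_n^{\rm lump}$ is the infimum subject to $N\le n$.
* $R_n^{\rm arr}$ is the infimum when the $j$th observation may not precede the $j$th jump of an independent Poisson process of rate $n$.
* $R_n^{\rm mean}$ is the infimum subject to $E[N]\le n$.

Our algorithm does not use knowledge of future arrivals, so the results are the same whether or not the agent has it.

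### 2.2. Review of the Continuous Observation Problem

Let $\phi\triangleq p/(1-p)$, $Z_t\triangleq\boldsymbol\alpha\cdot X_t+(\lambda-\alpha^2/2)t$, and $w_t(s)\triangleq\lambda e^{Z_t-Z_s}$. We recall some standard facts; see Section 22 of Peskir and Shiryaev (2006). The odds of $\{\Theta\le t\}$ given $\mathcal F_t$ are
$$\Phi_t=\phi e^{Z_t}+\int_0^tw_t(s)\,ds,\tag{2.1}$$
and $w_t/(1+\Phi_t)$ is the posterior density of $\Theta$ on $(0,t)$. Let $Q$ be the law under which $X$ is a standard Brownian motion independent of $\zeta$. Then
$$\frac{dP}{dQ}\Big|_{\mathcal F_t}=D_t\triangleq(1-p)e^{-\lambda t}(1+\Phi_t).\tag{2.2}$$
Under $Q$, $\Phi$ is a diffusion with drift $\lambda(1+x)$ and volatility $\alpha x$. Under $P$ it has the additional drift $\alpha^2x^2/(1+x)$. For bounded stopping times,
$$R(\tau)=1-p+E\int_0^\tau\frac{c\Phi_t-\lambda}{1+\Phi_t}\,dt.\tag{2.3}$$

Set $\psi(x)\triangleq\frac{2\lambda}{\alpha^2}(\ln x-1/x)$ and
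$$f(x)\triangleq\frac c\lambda\int_0^x\big(1-e^{\psi(y)-\psi(x)}\big)dy.$$
Then $f$ increases strictly from $0$ to $\infty$, and $f(x)<cx/\lambda$. Shiryaev's threshold is the root $b>\lambda/c$ of $f(b)=1$, and his rule is $\tau^*\triangleq\inf\{t:\Phi_t\ge b\}$. **We assume throughout that $\phi<b$**, since otherwise an immediate alarm is optimal. Define
$$\ell(x)\triangleq\int_b^x\frac{f(y)-1}{(1+y)^2}\,dy,\qquad\kappa\triangleq\frac{cb-\lambda}{\alpha^2b^2(1+b)}.$$

**Proposition 2.1.**

1. *We have $0\le\ell(x)\le C(1+\ln(1+x))$, and $\ell(x)\sim\kappa(x-b)^2$ as $x\to b$.*
2. *Every finite stopping time satisfies $R(\tau)-R^{\mathfrak c}\ge E[\ell(\Phi_\tau)]$, with equality if $\tau$ is bounded.*
3. *If $R(\tau_n)\to R^{\mathfrak c}$, then $\Phi_{\tau_n}\to b$ and $\tau_n\to\tau^*$ in probability.*

*Proof.* The proof is in Section 5. ∎

Here and below, $C$ is a constant that does not depend on $n$. Let $\tau_0\le\tau^*$ be the time at which $\Phi$ first reaches $(\phi+b)/2$. From (2.2), and from the bound $\Phi_s\le(\phi+\lambda t)\exp(2\max_{u\le t}|Z_u|)$ for $s\le t$, we obtain
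$$P(\tau^*>t)\le(1+b)e^{-\lambda t},\qquad P(\tau_0\le t)+Q(\tau_0\le t)\le Ce^{-1/(Ct)}.\tag{2.4}$$

## 3. THE RATE OF CONVERGENCE TO THE CONTINUOUS OBSERVATION PROBLEM

### 3.1. The Main Result

For $r\in\mathbb R^d$ let $H(r)\triangleq\sum_{i<i'}\alpha_i^2\alpha_{i'}^2\,4^{-r_i-r_{i'}}$. For $y\ge0$ let
$$G(y)\triangleq\begin{cases}\min_{r\in\mathbb R_+^d}\{yH(r)+r_1+\dots+r_d\}&\text{for binary observations,}\\ \min\{\alpha^4y/2,\,1\}&\text{for linear observations.}\end{cases}$$
The function $G$ is nondecreasing and at most $C\ln(1+y)$. Define
$$\gamma\triangleq\int_0^\infty G(x^{-4})\,dx,\qquad\Gamma\triangleq\frac{27}{256}\gamma^4,\qquad\Lambda\triangleq\frac{\kappa\Gamma}{\pi^4},\qquad L\triangleq\int_0^{\tau^*}\sqrt{w_{\tau^*}(s)}\,ds.$$

**Theorem 3.1.** *Let $\phi<b$. Suppose that the observations are binary and $d\ge2$, or that they are linear and $d\ge1$. Then, as $n\to\infty$,*
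$$n^3(R_n^{\rm lump}-R^{\mathfrak c})\to\Lambda E[L^4],$$
$$n^3(R_n^{\rm arr}-R^{\mathfrak c})\to\Lambda E\big[L^4/(\tau^*)^3\big],$$
$$n^3(R_n^{\rm mean}-R^{\mathfrak c})\to\Lambda(E[L])^4.$$
*All three limits are finite and positive.*

The proof combines Propositions 3.1 and 4.1, and is given at the end of Section 4.

**Remark 3.1.** For linear observations, $\gamma=\frac43(\alpha^4/2)^{1/4}$, so that $\Gamma=\alpha^4/6$. For binary observations with $|\alpha_1|=\dots=|\alpha_d|$, convexity lets us take equal $r_i$. Then $G(y)=\min_{r\ge0}\{yae^{-kr}+r\}$, with $a=\alpha^4(d-1)/(2d)$ and $k=(4\ln2)/d$. Integration gives $\gamma=16(ak)^{1/4}/(3k)$, and hence
$$\Gamma=\frac{2d^2(d-1)\alpha^4}{3(\ln2)^3}.$$
One linear observation is then worth $(4d^2(d-1))^{1/3}/\ln2$ bits, whatever the other parameters may be.

**Remark 3.2.** The values $X_t$ observed in Bayraktar and Kravitz (2015) are particular linear observations, so the lower bounds apply to their model. The upper bounds use other functionals as well.

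**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose that each observation costs $\varrho$. Then, as $\varrho\downarrow0$,*
$$\inf\{R(\tau)+\varrho E[N]\}-R^{\mathfrak c}\sim\tfrac43(3\Lambda)^{1/4}E[L]\,\varrho^{3/4}.$$

*Proof.* The infimum is within $\varrho$ of $\inf_n\{R_n^{\rm mean}+\varrho n\}$. By monotonicity and the theorem, $R_n^{\rm mean}>R^{\mathfrak c}$ for every $n$, so the minimizing $n$ tends to infinity. Now minimize $\Lambda(E[L])^4n^{-3}+\varrho n$. ∎

### 3.2. Expanding the Odds Process

Let $h\triangleq n^{-0.95}$, and call $[kh,(k+1)h]$ block $k$. For $u\in[0,1]$ define
$$B_k(u)\triangleq\frac{X_{(k+u)h}-X_{kh}}{\sqrt h},\qquad U_k\triangleq\Big(B_k(1),\int_0^1B_k\Big),$$
$$\bar B_k(u)\triangleq uB_k(1)+6u(1-u)\Big(\int_0^1B_k-\tfrac12B_k(1)\Big),\qquad\xi_k\triangleq B_k-\bar B_k.$$
Under $Q$ we have $\bar B_k=E_Q[B_k|U_k]$. The processes $\xi_k^i$ are therefore i.i.d. and independent of $U\triangleq(U_k)_{k\ge0}$. Their covariance is that of the Brownian bridge minus the rank one kernel $3u(1-u)v(1-v)$. By interlacing, its positive eigenvalues satisfy
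$$(\pi(j+1))^{-2}\le\mu_j\le(\pi j)^{-2},\qquad j\ge1.\tag{3.1}$$
Write $\xi^i_k=\sum_j\sqrt{\mu_j}\,g^i_{kj}\varphi_j$ in the orthonormal eigenfunctions. The $g^i_{kj}$ are i.i.d. standard normal under $Q$. Set
$$a_k\triangleq\int_0^1(\boldsymbol\alpha\cdot\bar B_k)(\boldsymbol\alpha\cdot\xi_k)\,du,\qquad q_k\triangleq\frac12\sum_j\mu_j\big((\boldsymbol\alpha\cdot g_{kj})^2-\alpha^2\big),$$
$$J_k\triangleq\int_0^1e^{Z_{kh}-Z_{(k+u)h}}du,\qquad\bar J_k\triangleq E_Q[J_k|U_k].$$
With $K=K(t)\triangleq\lfloor t/h\rfloor$, define
$$\bar\Phi_t\triangleq\phi e^{Z_t}+h\sum_{k<K}w_t(kh)\bar J_k+\lambda\int_{Kh}^t(1+Z_t-Z_s)\,ds,$$
$$S_t\triangleq h^2\sum_{k<K}w_t(kh)(a_k+q_k).$$

**Definition 3.1.** A time $t$ is *regular* if the following hold for all $k<K(t)$ and $s\in[(t-h)^+,t]$:

* (a) $|X_t|\le n$ and $|Z_t-Z_s|\le n^{0.01}\sqrt{(t-s)\vee n^{-4}}$.
* (b) $\max|B_k|+|a_k|+|q_k|\le n^{0.01}$.
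* (c) $w_t(kh)\le n^{0.01}(1+\Phi_t)$ and $h\sum_{l<K}w_t(lh)\le2\Phi_t$.
* (d) $|S_t|\le n^{-1.415}(1+\Phi_t)$ and $|\Phi_t-\bar\Phi_t-S_t|\le n^{-1.89}(1+\Phi_t)$.

We call a probability *overwhelming* if it is $1-O(n^{-m})$ for every $m$.

**Lemma 3.1.** *With overwhelming $Q$-probability, every $t\le n$ is regular.*

*Proof.* The proof is in Section 6. ∎

### 3.3. The Lower Bound

A single inequality serves for all three budgets.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1, consider strategies with alarm times $\tau_n$ and observation counts $N_n$, where $n\to\infty$ along any sequence. If $R(\tau_n)\to R^{\mathfrak c}$, then for every $\epsilon>0$,*
$$n^3(R(\tau_n)-R^{\mathfrak c})\ge\Lambda E\Big[\frac{L^4}{(N_n/n+\epsilon)^3}\Big]-o(1).$$

*Proof.* The proof is in Section 6. ∎

In the binary case the proof uses only that $\tau$ is a stopping time, together with the following properties, which hold for each value of $\zeta$:

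* (T1) $M$ is $\mathcal F_\tau$-measurable, takes countably many values, and determines $\tau$ and $N$.
* (T2) Each event $\{M=m\}$ has the form $\bigcap_i\{X^i\in A_i\}$.
* (T3) $\sum_m2^{-N(m)}\le1$.

Property (T2) holds because fixing the answers fixes the questions, and (T3) is Kraft's inequality. This lets us also treat sensors that speak on their own initiative, so that silence is informative.

**Corollary 3.2.** *Let $d\ge2$ and $\phi<b$. Suppose that at each multiple of a clock period $\Delta$, each sensor in turn may broadcast one bit or stay silent, on the basis of its own record and the earlier broadcasts. The agent hears only the broadcasts. If at most $k$ bits are broadcast and $\Delta\ge k^{-a}$, with $a>0$ fixed, then $R(\tau)-R^{\mathfrak c}\ge C^{-1}(k\ln k)^{-3}$ for large $k$.*

*Proof.* It suffices to consider sequences along which the risk tends to $R^{\mathfrak c}$. Let $M$ list the broadcasts up to the alarm, with their senders and times. It has a prefix-free encoding of length $N\le Ck\ln(2+\tau/\Delta)$, and (T1)–(T3) hold. Apply Proposition 3.1 with $n=\lceil k\ln k\rceil$. By Proposition 2.1(3), $N/n\le C$ with probability tending to one. ∎

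## 4. AN ALGORITHM ATTAINING THE LOWER BOUND

The algorithm uses $o(n)$ rights to wait until the odds are just below $b$. It then spends almost the whole budget on the past, concentrating on the blocks in which the disorder is most likely to have occurred. The next lemma describes what can be learned about one block.

**Lemma 4.1.** *For each integer $r\ge0$ there is a nonrandomized way to make at most $r$ observations of $\xi_k$ such that the estimate $\hat q_k\triangleq E_Q[q_k\,|\,\text{answers}]$ has mean square error $e(r)$ under $Q$, where*
$$\limsup_{r\to\infty}r^3e(r)\le\Gamma/\pi^4.$$

*Proof.* The proof is in Section 8. ∎

### 4.1. Pseudo-Code for the Algorithm

A *reading* at time $t$ consists of the $2d$ numbers $X^i_t$ and $\int_0^tX^i_s\,ds$. The agent takes a reading at every positive multiple of $h$ until the alarm. These readings determine the $U_k$, so one more reading at time $t$ determines $\bar\Phi_t$ and the weights $w_t(kh)$. Since $\bar B_k$ is a quadratic polynomial, $a_k$ is determined by $U_k$ and the $2d$ numbers $\int uB_k^i\,du$ and $\int u^2B^i_k\,du$.

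Each of these numbers costs one linear observation. In the binary case it is clipped to $[-n^2,n^2]$ and rounded to a multiple of $n^{-10}$, at a cost of $O(\ln n)$ bits. The agent then computes with the rounded values.

Fix $\epsilon\in(0,1)$ and let $\delta\triangleq n^{-1.4}$.

1. Start at $t=0$ and compute $x=b-\bar\Phi_t$. If $x>4\delta$, take the next reading at the earlier of $t+n^{-0.03}x^2$ and the next multiple of $h$, and repeat. Otherwise call the present time $\sigma$ and go to Step 2.

2. For $k<K(\sigma)$ put $w_k=w_\sigma(kh)$, and let $L_n=h\sum_k\sqrt{w_k}$. Let $\beta_n$ equal $1$, $\sigma$, or $L_n/E[L]$ in the lump sum, arrival, or mean problem respectively. For each $k<K(\sigma)$, learn $a_k$ and obtain $\hat q_k$ from Lemma 4.1 with
$$r_k=\big\lfloor(1-\epsilon)n\beta_nh\sqrt{w_k}/L_n\big\rfloor$$
observations. Let $\hat\Phi$ be the point of $[b-5\delta,b-2\delta]$ nearest to $\bar\Phi_\sigma+h^2\sum_kw_k(a_k+\hat q_k)$.

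3. Take readings at the times $t=\sigma+jn^{-3.1}$, $1\le j\le n^{0.9}$. Raise the alarm at the first of them for which $e^{Z_t-Z_\sigma}\hat\Phi\ge b$.

4. If there has been no alarm, resume the rule of Step 1 from the last reading, and raise the alarm as soon as $x\le4\delta$.

As a safeguard, the agent raises the alarm at once if time $n$ is reached or if a required right is unavailable. In the mean problem, she also does so after $n^2$ observations.

### 4.2. Performance of the Algorithm

**Proposition 4.1.** *Under the assumptions of Theorem 3.1, the algorithm meets the budget for all large $n$, and*
$$\limsup_{n\to\infty}n^3(R(\tau)-R^{\mathfrak c})\le(1-\epsilon)^{-3}\Lambda E[L^4/\beta^3],$$
*where $\beta$ equals $1$, $\tau^*$, or $L/E[L]$ in the three problems.*

*Proof.* The proof is in Section 7. ∎

The exponents above are chosen for ease of proof, and Lemma 4.1 uses long block codes in the binary case. We make no claim about the algorithm for moderate $n$.

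*Proof of Theorem 3.1.* By the Cauchy–Schwarz inequality, $0<L^2\le b\tau^*$. Together with (2.4), this shows that the limits are finite and positive. The upper bounds follow from Proposition 4.1 as $\epsilon\downarrow0$.

For the lower bounds, apply Proposition 3.1 to strategies that are within $n^{-4}$ of optimal. In the lump sum problem, $N_n/n\le1$. In the arrival problem, Proposition 2.1(3) and the law of large numbers give $N_n/n\le\tau^*+o_P(1)$, and we use dominated convergence. In the mean problem, Hölder's inequality with $\nu=N_n/n+\epsilon$ gives
$$(E[L])^4\le E[L^4\nu^{-3}]\,(E[\nu])^3\le(1+\epsilon)^3E[L^4\nu^{-3}].$$
In each case let $\epsilon\downarrow0$. ∎

## 5. PROOFS FROM SECTION 2

*Proof of Proposition 2.1.* Differentiating $f$ gives
$$\tfrac12\alpha^2x^2f'(x)=(1+x)(cx-\lambda f(x)).\tag{5.1}$$
Hence $\ell(b)=\ell'(b)=0$ and $\ell''(b)=2\kappa$. The function $\ell$ decreases strictly on $[0,b]$ and increases strictly afterwards, and $(1+x)\ell'(x)$ is bounded. This proves (1).

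By (5.1), the $P$-generator of $\Phi$ maps $\ell$ to $(cx-\lambda)/(1+x)$. For bounded $\tau$, Itô's formula and (2.3) therefore give
$$R(\tau)=1-p-\ell(\phi)+E[\ell(\Phi_\tau)].$$
For finite $\tau$ we have $R(\tau\wedge t)\to R(\tau)$ as $t\to\infty$. Taking $\tau=\tau^*$ and using bounded convergence shows that $R^{\mathfrak c}=1-p-\ell(\phi)$. Fatou's lemma then gives (2).

The first claim of (3) follows from (2). Since $\max_{t\le\tau^*-\eta}\Phi_t<b$, it implies $P(\tau_n<\tau^*-\eta)\to0$ for every $\eta>0$. Next apply Itô's formula to $\ell1_{[b,\infty)}\le\ell$, which has a Lipschitz derivative. First for bounded $\tau$, and then by passing to the limit, we get
$$R(\tau)-R^{\mathfrak c}\ge\frac{cb-\lambda}{1+b}\,E\int_0^\tau1_{\{\Phi_t>b\}}dt.$$
Almost surely, $\Phi$ spends positive time above $b$ during $[\tau^*,\tau^*+\eta]$. Thus $P(\tau_n>\tau^*+\eta)\to0$. ∎

## 6. PROOFS FROM SECTION 3

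### 6.1. Proof of Lemma 3.1

Let $\eta=0.001$. Gaussian tail bounds and a union bound over a grid of mesh $n^{-4}$ give, with overwhelming probability,
$$|X_t-X_s|\le n^\eta\sqrt{(t-s)\vee n^{-4}},\qquad0\le s\le t\le n.$$
For large $n$ this implies (a) and (b). It also implies that $Z$ oscillates by at most $\ln2$ on intervals of length $n^{-3\eta}$. Since $\int_0^tw_t\le\Phi_t$ and $w_t(t)=\lambda$, we obtain $h\sum_{k<K}w_t(kh)\le2\Phi_t$ and $w_t(kh)\le Cn^{3\eta}(1+\Phi_t)$. This proves (c), and also
$$\Big(\sum_{k<K}w_t(kh)^2\Big)^{1/2}\le Cn^{2\eta}h^{-1/2}(1+\Phi_t).\tag{6.1}$$

By Taylor's formula, in every $L^m(Q)$,
$$J_k=1-\sqrt h\int_0^1\boldsymbol\alpha\cdot B_k-\frac h2\Big(\lambda-\frac{\alpha^2}2\Big)+\frac h2\int_0^1(\boldsymbol\alpha\cdot B_k)^2+O(h^{3/2}).$$
Subtracting the conditional mean gives
$$J_k-\bar J_k=h(a_k+q_k)+h^{3/2}\rho_k,$$
where $E_Q[\rho_k|U_k]=0$ and every moment of $\rho_k$ is bounded uniformly in $n$.

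Let $\chi_k$ stand for either $a_k+q_k$ or $\rho_k$. Given $U$, the $\chi_k$ are independent and centered. The coefficients $c_k=w_t(kh)/(\sum_{l<K}w_t(lh)^2)^{1/2}$ depend only on $K$ and $U$, and $\sum c_k^2=1$. For each fixed $K\le n/h$, the conditional Marcinkiewicz–Zygmund inequality gives
$$E_Q\Big|\sum_{k<K}c_k\chi_k\Big|^{2m}\le C_mE_Q\max_{k<K}\chi_k^{2m}\le C_m'n^2.$$
Since $m$ is arbitrary, these sums are at most $n^\eta$ in absolute value for all $K\le n/h$, with overwhelming probability. Finally, by (2.1),
$$\Phi_t-\bar\Phi_t-S_t=h^{5/2}\sum_{k<K}w_t(kh)\rho_k+\lambda\int_{Kh}^t\big(e^{Z_t-Z_s}-1-Z_t+Z_s\big)ds.$$
The last term is $O(n^{2\eta}h^2)$. By (6.1), the two quantities in (d) are thus at most $Cn^{3\eta}h^{3/2}(1+\Phi_t)$ and $Cn^{3\eta}h^2(1+\Phi_t)$. As $h^{3/2}=n^{-1.425}$ and $h^2=n^{-1.9}$, this proves (d). ∎

### 6.2. Proof of Proposition 3.1

We drop the index $n$ from $\tau$ and $N$, and write
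$$\nu=N/n+\epsilon,\qquad K=K(\tau),\qquad w_k=w_\tau(kh),\qquad L_n=h\sum_{k<K}\sqrt{w_k}.$$

**Step 1. Reduction to a conditional variance.** By Proposition 2.1(3), there are $\epsilon_n\to0$ with $\epsilon_n\ge1/n$ and $P(|\Phi_\tau-b|>\epsilon_n)\to0$. Fix $T>1$, and let
$$A\triangleq\big\{\tau\text{ and all }w_k,\ k<K,\text{ lie in }[1/T,T],\ \ \nu\le T,\ \ |\bar\Phi_\tau-b|\le2\epsilon_n\big\}.$$
Let $\mathcal H$ be generated by $\zeta$, $M$, $U$ and $(\xi_{K+l})_{l\ge0}$. Then $\tau$, $\nu$, the $w_k$, $\bar\Phi_\tau$ and $A$ are measurable with respect to both $\mathcal H$ and $\mathcal F_\tau$.

Let $\mathcal R$ be the event that all $t\le T$ are regular, and let $\bar D\triangleq(1-p)(1+b)e^{-\lambda\tau}$. Uniformly on $A\cap\mathcal R$,
$$|\Phi_\tau-b|\le3\epsilon_n,\qquad\Phi_\tau=\bar\Phi_\tau+S_\tau+O(n^{-1.89}),\qquad D_\tau=(1+o(1))\bar D.$$
We use Proposition 2.1 and the inequality $(x+y)^2\ge(1-n^{-0.1})x^2-n^{0.1}y^2$ to get
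$$R(\tau)-R^{\mathfrak c}\ge(\kappa-o(1))\,E_Q\big[\bar D(\bar\Phi_\tau-b+S_\tau)^2;A\cap\mathcal R\big]-o(n^{-3}).$$
On $A$ we have $|S_\tau|\le Th^2\sum_{k<T/h}|a_k+q_k|$, which is bounded in $L^4(Q)$. By Lemma 3.1 we may therefore drop $\mathcal R$. Conditioning on $\mathcal H$ gives
$$R(\tau)-R^{\mathfrak c}\ge(\kappa-o(1))\,E_Q\big[\bar D\operatorname{Var}_Q(S_\tau|\mathcal H);A\big]-o(n^{-3}).\tag{6.2}$$

**Step 2. Bounding the variance.** Given $\mathcal H$, the variable $S_\tau$ is an affine function of $g=(g^i_{kj})_{k<K}$ plus
$$\frac12\sum_{k<K}\sum_js_{kj}(\boldsymbol\alpha\cdot g_{kj})^2,\qquad s_{kj}\triangleq h^2w_k\mu_j.$$
On $A$ define the $\mathcal H$-measurable quantities
$$\theta\triangleq\Big(\frac{3\gamma L_n}{4\pi n\nu}\Big)^4,\qquad m_k\triangleq\Big\lfloor\frac{h\sqrt{w_k}}{\pi\theta^{1/4}}\Big\rfloor,\qquad y_{kj}\triangleq\Big(\frac{m_k}{j+1}\Big)^4.$$
Each $m_k$ lies between two positive constant multiples of $nh=n^{0.05}$. By (3.1), $y_{kj}\le s_{kj}^2/\theta$. We claim that on $A$, outside an event of $Q$-probability $o(1)$,
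$$\operatorname{Var}_Q(S_\tau|\mathcal H)\ge\theta\Big(\sum_{k<K}\sum_jG(y_{kj})-N-n^{0.99}\Big).\tag{6.3}$$

*Linear observations.* Each functional is fixed by $\zeta$ and the earlier answers. By induction, the law of $X$ given $\zeta$ and $M$ is Wiener measure conditioned on the values of these $N$ functionals, just as if they had been chosen in advance (see also Traub et al., 1988, Chapter 6). Given $\mathcal H$, the sequence $g$ is thus Gaussian, and its covariance is an orthogonal projection $\Pi$ of corank at most $N$.

Let $\mathbf A=\operatorname{diag}(s_{kj})\otimes\boldsymbol\alpha\boldsymbol\alpha^{\top}$, whose nonzero eigenvalues are the $\alpha^2s_{kj}$. Linear and quadratic forms in a centered Gaussian vector are uncorrelated, so the variance is at least $\frac12\|\Pi\mathbf A\Pi\|_{\rm HS}^2$. By interlacing, this is at least $\sum\frac12\alpha^4s_{kj}^2$ with the $N$ largest terms omitted. Each retained term is at least $\theta G(y_{kj})$, and $G\le1$. This proves (6.3).

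*Binary observations.* Fix $\zeta$. By (T2), the law of $g$ given $\mathcal H$ is the standard Gaussian law conditioned on a product of $d$ sets, one for each sensor. Write $2^{-\iota}$ for the Gaussian measure of this product. On $\{M=m\}$ it equals
$$p_m\triangleq Q\big(M=m\,\big|\,U,(\xi_k)_{k\ge K_m}\big),$$
where $K_m$ is the value of $K$ determined by $m$. For $x>0$,
$$Q(M=m,\ p_m<x)=E_Q[p_m;\,p_m<x]\le x.$$
Take $x=2^{-N(m)}/n$ and sum over $m$. By (T3), $\iota\le N+\log_2n$ outside an event of probability at most $1/n$.

Now apply Lemma 8.1 conditionally on $\mathcal H$. For large $n$, its last term is at least $-E_Q[\Xi|\mathcal H]$, where
$$\Xi\triangleq\sum_{k<T/h}\ \max_{1\le m\le n^{0.06}}\Big|\sum_{i,j}\omega_i\Big(\frac{m^4}{(j+1)^4}\Big)\big((g^i_{kj})^2-1\big)\Big|$$
and the maximum is over integers. The coefficients of each inner sum lie in $[0,1]$, and their squares add up to at most $Cm$. Bernstein's inequality gives
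$$E_Q[\Xi]\le Ch^{-1}n^{0.03}\ln n=Cn^{0.98}\ln n.$$
By Markov's inequality, $E_Q[\Xi|\mathcal H]\le n^{0.985}$ with probability tending to one. This proves (6.3).

**Step 3. Conclusion.** Since $G$ is nondecreasing,
$$\sum_{j\ge1}G(y_{kj})\ge m_k\int_{2/m_k}^\infty G(x^{-4})\,dx=(\gamma-o(1))m_k.$$
The double sum in (6.3) is therefore at least $(1-o(1))\gamma L_n/(\pi\theta^{1/4})=(\frac43-o(1))n\nu$. As $N+n^{0.99}\le n\nu$ for large $n$, we get
$$\operatorname{Var}_Q(S_\tau|\mathcal H)\ge\big(\tfrac13-o(1)\big)\theta n\nu=(1-o(1))\frac{\Gamma L_n^4}{\pi^4n^3\nu^3}.$$
The variable $L_n^4\nu^{-3}1_A$ is bounded and $\mathcal F_\tau$-measurable, and $D_{\tau\wedge T}$ is bounded in $L^2(Q)$. We may thus ignore events of $Q$-probability $o(1)$ and replace $\bar D$ by $D_\tau$. Then (6.2) becomes
$$n^3(R(\tau)-R^{\mathfrak c})\ge\Lambda E[L_n^4\nu^{-3};A]-o(1).$$

Under $P$ we have $\tau\to\tau^*$ and $L_n\to L$ in probability, and $P(\mathcal R)\to1$. Let $A_T$ be the event that $\tau^*$ and all values of $w_{\tau^*}$ on $[0,\tau^*]$ lie in $(1/T,T)$. Then
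$$E[L^4\nu^{-3}]-E[L_n^4\nu^{-3};A]\le T^{-3}E[L^4]+\epsilon^{-3}E[L^4;A_T^c]+o(1).$$
Letting $T\to\infty$ completes the proof. ∎

## 7. PROOFS FROM SECTION 4

*Proof of Proposition 4.1.* Throughout, $n$ is large.

**Step 1. A good event.** Let $\tau'$ be the time at which $\Phi$ first reaches $b'\triangleq b+5\delta$, and let
$$I\triangleq\int_0^{\tau'}(b'-\Phi_t)^{-3/2}dt.$$
On $[0,b')$, the $Q$-generator maps $\sqrt{b'-x}$ to
$$-\Big(\frac\lambda2(1+x)(b'-x)+\frac{\alpha^2x^2}8\Big)(b'-x)^{-3/2}\le-\frac1C(b'-x)^{-3/2}.$$
By Itô's formula and localization, $E_Q[I]\le C$ from every starting point below $b'$. Markov's inequality and the strong Markov property then give $Q(I>2Cj)\le2^{-j}$ for integers $j$.

Let $\mathcal E$ be the event on which:

* $I\le n^{0.01}$, so that $\tau'\le Cn^{0.01}$;
* all $t\le\tau'$ are regular, and $\tau_0\ge n^{-0.01}$;
* in the arrival problem, at least $(1-\epsilon/2)nt$ rights have arrived by each time $t\in[h,n]$.

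This event has overwhelming $Q$-probability, by the bound on $I$, Lemma 3.1, (2.4), and Chernoff's bound with $nh=n^{0.05}$. It belongs to $\mathcal F_{\tau'}$, and $D_{\tau'}\le1+b'$, so it has overwhelming $P$-probability too.

On $\mathcal E$ and up to time $\tau'$, nothing is clipped. Rounding changes $Z_t$, $U_k$, $a_k$, $\ln w_t(kh)$, $\ln\bar J_k$ and $\bar\Phi_t$ by $O(n^{-7})$. From now on $x$, $w_k$, $L_n$ and $\beta_n$ denote the values that the agent computes.

**Step 2. Behavior on $\mathcal E$.** We first run the algorithm without the safeguard. The estimates below hold up to time $\tau'$. They keep $\Phi$ at or below $b+4\delta$, and so they also show that the alarm precedes $\tau'$.

By (d), the computed value of $\bar\Phi_t$ is within $\delta$ of $\Phi_t$. Suppose that $x>4\delta$ at a reading in the first or fourth step of the algorithm. By (a), until the next reading $\Phi$ moves by at most $Cn^{0.01}n^{-0.015}x\le x/8$. During this interval,
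$$\tfrac58x\le b-\Phi_s\le\tfrac{11}8x.\tag{7.1}$$
It follows that $\tau_0\le\sigma<\tau^*$ and $\Phi_\sigma\in[b-5\delta,b-2\delta]$.

By (7.1), an interval of full length $n^{-0.03}x^2$ adds at least $n^{-0.03}\sqrt\delta/C=n^{-0.73}/C$ to $I$. These two steps therefore take $O(n^{0.74})$ readings off the grid.

Call a block *special* if the first step of the algorithm takes a reading in its interior. At the left end of such a block $n^{-0.03}x^2<h$, and so $b'-\Phi\le Cn^{-0.46}$ throughout the block. Each special block completed by time $\sigma$ adds at least $n^{-0.26}/C$ to $I$. There are thus $O(n^{0.27})$ of them, and by (b) and (c) their terms $h^2w_kq_k$ total $O(n^{-1.61})$.

The same bound holds for the terms $h^2w_k\hat q_k$ after removing a negligible part of $\mathcal E$. Indeed, by Jensen's inequality every moment of $\hat q_k$ is bounded uniformly in $r$. With overwhelming probability, therefore, $|\hat q_k|\le n^{0.01}$ for all $k<K(\tau')$ and all $r\le n^2$. We add this $\mathcal F_{\tau'}$-measurable condition to $\mathcal E$. By (c), $L_n^2\le3b\sigma$, so every $r_k$ is at most $n^2$.

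Define
$$Y\triangleq h^2\sum_{k<K(\sigma),\ k\text{ not special}}w_k(q_k-\hat q_k).$$
Projecting onto an interval that contains $\Phi_\sigma$ can only reduce the error. Hence (d) gives
$$|\Phi_\sigma-\hat\Phi|\le|Y|+O(n^{-1.61}).$$

During the third step of the algorithm, $\Phi_t=e^{Z_t-Z_\sigma}\Phi_\sigma+O(n^{-2.2})$. Between readings, $Z$ moves by at most $n^{-1.54}$. Thus $e^{Z_t-Z_\sigma}\hat\Phi\le b+O(n^{-1.54})$ throughout that step, and so $\Phi_t\le b+4\delta$. If the alarm is raised in that step, then
$$|\Phi_\tau-b|\le(1+o(1))|Y|+O(n^{-1.54}).\tag{7.2}$$

Otherwise $Z_t-Z_\sigma$ stays below $C\delta$ for a time of at least $n^{-2.2}/2$. By the strong Markov property and the reflection principle, this has $Q$-probability $O(\delta n^{1.1})=O(n^{-0.3})$. The fourth step then ends with $|\Phi_\tau-b|\le5\delta$. This case contributes $O(\delta^2n^{-0.3})=O(n^{-3.1})$ to $E[\ell(\Phi_\tau)]$.

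**Step 3. The budgets.** On $\mathcal E$, the readings and the $a_k$ use at most $n^{0.97}$ rights, and $\sum_kr_k\le(1-\epsilon)n\beta_n$. This settles the lump sum problem.

In the arrival problem, only grid readings are taken before $\tau_0$. By a time $t\in[h,\tau_0)$ they have used $O(th^{-1}\ln n)=o(nt)$ rights. By a time $t\ge\tau_0$, the total used is at most $n^{0.97}+(1-\epsilon)nt\le(1-\epsilon/2)nt$. In the mean problem the total is less than $n^2$. In all three problems, then, the safeguard is never invoked on $\mathcal E$.

On $\mathcal E$ we have $\sigma<\tau^*$ and $\Phi_\sigma\ge b-5\delta$. Since also $nh\to\infty$, it follows that
$$\sigma\to\tau^*,\qquad L_n\to L,\qquad\beta_n\to\beta,\qquad\min_kr_k\to\infty\tag{7.3}$$
in probability, under both $P$ and $Q$. In the mean problem, the bound $L_n^2\le3b\tau^*$ and dominated convergence give
$$E[N]\le n^{0.97}+(1-\epsilon)nE[\beta_n;\mathcal E]+n^2P(\mathcal E^c)=(1-\epsilon+o(1))n.$$

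**Step 4. The conditional variance of $Y$.** We define $\sigma$ and $Y$ on all paths by running the first two steps of the algorithm without a budget, ending the first at time $n$ at the latest. Let $\Sigma$ be the set of special blocks. Let $\mathcal G$ be generated by $U$, $\Sigma$ and $(\xi_k)_{k\in\Sigma}$.

Fix a finite set $F$ of blocks. Changing $\xi_k$ for $k\notin F$ affects neither the grid readings nor the readings inside blocks of $F$. The first step of the algorithm therefore runs unchanged until it schedules a reading inside a block that is not in $F$. So the event $\{\Sigma=F\}$, and the readings taken on it, are functions of $U$ and $(\xi_k)_{k\in F}$.

Consequently $\sigma$, $w_k$ and $r_k$ are $\mathcal G$-measurable. Moreover, under $Q$ and given $\mathcal G$, the $\xi_k$ with $k\notin\Sigma$ are independent and have their original law. The errors $q_k-\hat q_k$ are centered, so
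$$V\triangleq E_Q[Y^2|\mathcal G]\le h^4\sum_kw_k^2\,e(r_k)\le\frac{L_n^4}{(1-\epsilon)^3n^3\beta_n^3}\max_k(1+r_k)^3e(r_k).\tag{7.4}$$
By Lemma 4.1 the maximum is bounded. On $\mathcal E$ we thus have $n^3V\le C(1+\sigma^2+1/\tau_0)$, and in particular $V\le1$. Since $\{V\le1\}\in\mathcal G$,
$$E_Q[e^{-\lambda\sigma}Y^2;\mathcal E]\le E_Q[e^{-\lambda\sigma}V;V\le1]\le E_Q[e^{-\lambda\sigma}V;\mathcal E]+Q(\mathcal E^c).$$
The variable $n^3e^{-\lambda\sigma}V1_{\mathcal E}$ is dominated by $C(1+1/\tau_0)$, which is integrable by (2.4). Lemma 4.1, (7.3) and (7.4) now yield
$$\limsup_{n\to\infty}n^3E_Q[e^{-\lambda\sigma}Y^2;\mathcal E]\le\frac{\Gamma}{(1-\epsilon)^3\pi^4}E_Q\big[e^{-\lambda\tau^*}L^4/\beta^3\big].\tag{7.5}$$

**Step 5. Conclusion.** Since $\tau\le n$, Proposition 2.1 gives $R(\tau)-R^{\mathfrak c}=E[\ell(\Phi_\tau)]$. The logarithmic bound on $\ell$ gives $E[\sup_{t\le n}\ell(\Phi_t)^2]=O(n^2)$, so $\mathcal E^c$ contributes $o(n^{-3})$.

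On $\mathcal E$ we change measure at time $\tau'$, where $D_{\tau'}\le(1-p)(1+b')e^{-\lambda\sigma}$. By (7.2), and the estimate for the fourth step of the algorithm,
$$R(\tau)-R^{\mathfrak c}\le(\kappa+o(1))(1-p)(1+b)E_Q[e^{-\lambda\sigma}Y^2;\mathcal E]+o(n^{-3}).$$
The result follows from (7.5), because $(1-p)(1+b)e^{-\lambda\tau^*}=D_{\tau^*}$. ∎

## 8. APPENDIX A: GAUSSIAN QUADRATIC FORMS

### 8.1. Variance on a Product Set

Consider binary observations. For $y\ge0$ fix a minimizer $r(y)$ in the definition of $G(y)$, and let $\omega_i(y)\triangleq-y\,\partial_iH(r(y))$. The first order conditions give $0\le\omega_i(y)\le\min\{1,Cy\}$, with $\omega_i(y)=1$ whenever $r_i(y)>0$. Since $H$ is convex,
$$yH(\rho)+\sum_i\omega_i(y)\rho_i\ge G(y)\qquad\text{for all }\rho\in\mathbb R^d.\tag{8.1}$$

**Lemma 8.1.** *Let $g^i_m$, $1\le i\le d$, $m\ge1$, be i.i.d. standard normal, and let $s_m>0$ be summable. For square integrable $F_i$, let*
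$$S=\sum_iF_i(g^i)+\sum_{i<i'}\alpha_i\alpha_{i'}\sum_ms_mg^i_mg^{i'}_m.$$
*Suppose that $A=\bigcap_i\{g^i\in A_i\}$ has probability $2^{-\iota}>0$. If $\theta>0$ and $0\le y_m\le s_m^2/\theta$, then*
$$\frac{\operatorname{Var}(S|A)}\theta+\iota\ge\sum_mG(y_m)+\frac1{2\ln2}E\Big[\sum_{i,m}\omega_i(y_m)\big((g^i_m)^2-1\big)\,\Big|\,A\Big].$$

*Proof.* Given $A$, the sequences $g^1,\dots,g^d$ remain independent. Center them at their conditional means. Then $S$ is a sum of functions of a single $g^i$ and of bilinear forms in two centered sequences, and all these terms are uncorrelated.

Let $C_i$ be the conditional covariance matrix of $(g^i_m)_{m\le l}$, and let $\mathbf S=\operatorname{diag}(s_1,\dots,s_l)$. The bilinear series converge in $L^2$, so
$$\operatorname{Var}(S|A)\ge\lim_{l\to\infty}T_l,\qquad T_l\triangleq\sum_{i<i'}\alpha_i^2\alpha_{i'}^2\operatorname{tr}(\mathbf SC_i\mathbf SC_{i'}).$$

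Write $P(g^i\in A_i)=2^{-\iota_i}$ and $v_{im}=E[(g^i_m)^2|A]$. The conditional law of $(g^i_m)_{m\le l}$ has density at most $2^{\iota_i}$ with respect to the standard Gaussian law. Thus $C_i$ is positive definite, and the relative entropy is at most $\iota_i\ln2$. Gaussian laws maximize entropy for a given covariance, so
$$\iota_i\ln2\ge-\frac12\ln\det C_i+\frac12\sum_{m\le l}(v_{im}-1).\tag{8.2}$$

We now reduce to diagonal matrices, using the geometric mean
$$E\#F=E^{1/2}(E^{-1/2}FE^{-1/2})^{1/2}E^{1/2}$$
of positive definite matrices (Bhatia, 2007, Chapter 4). It is symmetric in $E$ and $F$, commutes with congruences, and has determinant $\sqrt{\det E\det F}$. Moreover $E\#F\le(E+F)/2$, and both matrices
$$\begin{pmatrix}E&\pm E\#F\\ \pm E\#F&F\end{pmatrix}$$
are positive semidefinite. The product of two positive semidefinite matrices has nonnegative trace. Applying this to two such block matrices with opposite signs gives
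$$2\operatorname{tr}\big((E\#F)(E'\#F')\big)\le\operatorname{tr}(EE')+\operatorname{tr}(FF').\tag{8.3}$$

Let $O$ be the reflection of one coordinate, and replace every $C_i$ by $C_i\#(OC_iO)$. This preserves the determinants and does not increase any diagonal entry. Since $O$ commutes with $\mathbf S$, (8.3) shows that it does not increase $T_l$. The new matrices commute with $O$, and with every coordinate reflection that commuted with the old ones.

After doing this for each coordinate we have diagonal matrices, with entries $4^{-\rho_{im}}\le v_{im}$. Writing $\rho_m=(\rho_{im})_i$, we obtain
$$\frac{T_l}\theta\ge\sum_{m\le l}y_mH(\rho_m),\qquad\iota\ge\sum_i\sum_{m\le l}\Big(\rho_{im}+\frac{v_{im}-1}{2\ln2}\Big),$$
the second inequality by (8.2). Each term of the last sum is nonnegative, because $\ln v\le v-1$. We may therefore multiply it by $\omega_i(y_m)\le1$. Add the two inequalities, use (8.1), and let $l\to\infty$. The final series converges because $\sum_my_m<\infty$ and $v_{im}\le2^\iota$. ∎

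### 8.2. Proof of Lemma 4.1

We omit the index $k$. In the linear case, observe $\boldsymbol\alpha\cdot g_j$ for $j\le r$. By (3.1),
$$e(r)=\frac{\alpha^4}2\sum_{j>r}\mu_j^2\le\frac{\alpha^4}{6\pi^4r^3}.$$

In the binary case we use two classical facts.

* One standard normal variable can be quantized with $s$ bits and mean square error at most $C4^{-s}$ (Graf and Luschgy, 2000, Section 6).
* For fixed $\rho\ge0$ and $l\to\infty$, a block of $l$ i.i.d. standard normal variables can be encoded with $(\rho+o(1))l$ bits and mean square error at most $4^{-\rho}+o(1)$ per coordinate (Cover and Thomas, 2006, Chapter 10).

Fix $\eta\in(0,1)$, and choose $\eta=x_0<x_1<\dots<x_J=1/\eta$ so that
$$\sum_{l<J}(x_{l+1}-x_l)G(x_l^{-4})\le\gamma+\eta.$$
With $r^l\triangleq r(x_l^{-4})$, the left side equals $\mathsf r+\mathsf e$, where
$$\mathsf r\triangleq\sum_{l<J}(x_{l+1}-x_l)\sum_ir^l_i,\qquad\mathsf e\triangleq\sum_{l<J}(x_{l+1}-x_l)x_l^{-4}H(r^l).$$

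Let $m$ be a large integer. In a first round, sensor $i$ reports as follows.

* Each $g^i_j$ with $j<\eta m$ is quantized separately with $\lceil2\log_2(m/j)\rceil$ bits.
* Each band $mx_l\le j<mx_{l+1}$ is subjected to an independent, publicly known, uniformly random signed permutation. It is then encoded at rate $r^l_i$.
* Nothing is sent about the coordinates $j\ge m/\eta$.

Let $\hat g^i_j$ be the conditional mean of $g_j^i$ after this round, and let $z^i_j=g^i_j-\hat g^i_j$. The errors are centered, and independent across sensors. On averaging over the signed permutations, they are also uncorrelated in $j$, with equal variances within each band. Expanding the square in $q$ gives
$$q=\frac12\sum_j\mu_j\big((\boldsymbol\alpha\cdot\hat g_j)^2-\alpha^2\big)+\sum_iY_i+\sum_{i<i'}\alpha_i\alpha_{i'}\sum_j\mu_jz^i_jz^{i'}_j,\tag{8.4}$$
where
$$Y_i=\sum_j\mu_j\Big(\tfrac12\alpha_i^2(z^i_j)^2+\alpha_iz^i_j\,\boldsymbol\alpha\cdot\hat g_j\Big).$$

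The agent knows the first term of (8.4). The variable $Y_i$ is a function of the record of sensor $i$ and the first round answers. By the inequalities of Jensen and Minkowski, its fourth moment is bounded uniformly in $m$. In a second round, sensor $i$ reports $Y_i$, clipped to $[-m^2,m^2]$ and rounded to a multiple of $m^{-2}$. This costs $O(\ln m)$ bits and leaves a mean square error of $O(m^{-4})$.

The last term of (8.4) has second moment
$$\sum_{i<i'}\alpha_i^2\alpha_{i'}^2\sum_j\mu_j^2\,E_Q[(z^i_j)^2]\,E_Q[(z_j^{i'})^2].$$
By (3.1), the three ranges of $j$ contribute at most $C\eta^5m^{-3}$, $(\mathsf e+o(1))\pi^{-4}m^{-3}$, and $C\eta^3m^{-3}$. The two rounds use at most $m(\mathsf r+C\eta\ln(2/\eta)+o(1))$ bits.

There is thus an $\eta'>0$, tending to zero with $\eta$, such that for large $m$ we use at most $m(\mathsf r+\eta')$ bits and have mean square error at most $(\mathsf e+\eta')\pi^{-4}m^{-3}$. Some fixed choice of the signed permutations does as well. Passing to the conditional mean of $q$ can only reduce the error.

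Given $r$, take $m=\lfloor r/(\mathsf r+\eta')\rfloor$. The inequality $u^3v\le\frac{27}{256}(u+v)^4$ for $u,v\ge0$ yields
$$\limsup_{r\to\infty}r^3e(r)\le\frac{(\mathsf r+\eta')^3(\mathsf e+\eta')}{\pi^4}\le\frac{27}{256}\cdot\frac{(\gamma+\eta+2\eta')^4}{\pi^4}.$$
Letting $\eta\to0$ slowly as $r\to\infty$ proves the lemma. ∎
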